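# The Minimum Normalized Margin Determines the Asymptotic Capacity of Two-Class Low-Rank Quadratic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic neurons can memorize far more patterns than linear ones, so their good generalization needs an explanation. For the Low-Rank Dendritic Integration-Based Quadratic Neural Network (Low-Rank DIQNN), whose neurons are sums of squares, Liu, Li and Zhou proposed a margin normalized by the network output. We compute how strongly this margin constrains the model. If every sample must have margin at least $\mu\in(0,1)$, single-layer networks of any rank can fit all binary labelings of at most $\alpha(\mu)d$ points in $\mathbb R^d$, where $\alpha$ is an explicit algebraic function. The bound holds for arbitrary inputs and is asymptotically attained as $d\to\infty$. A rank independent of $d$ reaches any fixed fraction of it. The same formula holds at every fixed depth $l$ with unrestricted widths, with $d$ replaced by the number of monomials of degree $2^{l-1}$. The upper bound comes from a reweighted theorem of Kadison–Singer type, which reaches the spectral edge of Gaussian data for arbitrary vectors. For $k$ classes and $N$ inputs with $d/N<1-1/k$, it bounds the margin of the hardest labeling. We show that this bound is the limiting optimal margin of Gaussian inputs with balanced random labels.

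## 1 Introduction

A basic question about a neuron model is how many patterns it can store at a given margin. Cover [4] answered it for the linear threshold unit without a margin, and Gardner [5] found the margin-dependent formula for random patterns. Dendrites, however, combine synaptic inputs by an approximately quadratic rule [2]. Liu, Li and Zhou [1] turned this rule into a classifier. Their Low-Rank DIQNN has $k$ outputs, and they assign to a sample $(x,y)$ a normalized margin:

$$
\Phi_c(x)=x^TA_cx,\quad A_c=C_cC_c^T,\qquad 
\mu(x,y)=\frac{\Phi_y(x)-\max_{j\ne y}\Phi_j(x)}{\|\Phi(x)\|_2}.\tag{1}
$$

They observed that the average of this margin tracks test accuracy, and that a small rank performs almost as well as the full model. Their theorems concern the change of the margin during training and leave both observations unexplained. Standard margin bounds do not apply, because (1) involves neither a weight norm nor an input norm. The achievable margins are unchanged by any invertible linear map of the inputs, and by rescaling each input separately.

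We show that this margin nevertheless fixes the capacity of the model. With two classes, one layer and no margin requirement, the capacity is $d(d+1)/2$. If each sample must have margin at least a fixed $\mu\in(0,1)$, the capacity is $(\alpha(\mu)+o(1))d$ as $d\to\infty$, where

$$
\alpha(\mu)=\frac{2}{1-\sqrt{\dfrac{2-2\mu^2}{2-\mu^2}}}.\tag{2}
$$

No set of inputs, in any dimension, exceeds $\alpha(\mu)d$. Gaussian inputs approach this value for all labelings simultaneously, and a bounded rank suffices for any fixed accuracy. We extend the formula to deep networks and derive its consequence for the minimax test error.

Section 2 reviews earlier work. Section 3 states the capacity formula. Section 4 gives the two results behind it, first for Gaussian inputs and then for arbitrary inputs. Section 5 concludes, and the supplementary materials contain all proofs.

## 2 Related Work

**Dendritic and quadratic models.** The model and the margin come from [1]. Subsequent work [3] relates the performance of quadratic neurons to correlations in the data. Poirazi and Mel [7] studied the memory capacity of nonlinear dendrites, and Baldi and Vershynin [8] counted polynomial threshold functions.

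**Capacity and classification margin.** Gardner's formula was proved by Shcherbina and Tirozzi [6]. Margin theories for neural networks usually normalize by a norm of the parameters [9]. For positive semidefinite forms, the threshold $N\sim d^2/4$ for fitting an ellipsoid to Gaussian points was recently established [10, 11]. A fixed normalized margin leads to the different regime $N\asymp d$. Our upper bound also requires no randomness in the inputs.

**Spectral partitions.** The closest mathematical work is the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [12], with its refinements [13, 14]. An algorithmic approach appears in [15]. Given $N$ isotropic vectors of equal length, these theorems produce $k$ classes, each carrying at most a fraction $\tau$ of the second-moment matrix. Table 1 lists the explicit bounds of [12–14].

Combining [13] with Forster's rescaling [16] and Lemma 1 below would give the capacity bound $2\alpha(\mu)d$, twice the true value. We reach the Gaussian edge exactly by choosing weights together with the labels, which is the freedom that the normalized margin provides. We make no claim about partitions with fixed weights.

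*Table 1: Partition bounds, with $\delta=d/N$ and $\tau_k$ defined in (3).*

| Work | Vectors and weights | Fraction $\tau$ | Nontrivial for $k=2$ when |
|---|---|---|---|
| [12] | isotropic, equal lengths, fixed weights | $(k^{-1/2}+\delta^{1/2})^2$ | $N>(2+\sqrt2)^2d$ |
| [13] ($k=2$), [14] | isotropic, equal lengths, fixed weights | $\tau_k\big(k\delta/(k-1)\big)$ | $N>4d$ |
| Theorem 3 | arbitrary vectors, chosen weights | $\tau_k(\delta)$ | $N>2d$ |

## 3 Capacity of Low-Rank DIQNN

### 3.1 Normalized margin and capacity

A neuron of rank $r$ maps its input $h$ to $\|C^Th\|_2^2$, where $C$ has $r$ columns. As in [1], an $l$-layer Low-Rank DIQNN is a composition of $l$ layers of such neurons, without biases. We call it simply a *network*. Widths and ranks are unrestricted unless specified.

**Definition 1.** For data $\{(x_n,y_n)\}_{n=1}^N$, put $\mu_{\min}=\min_n\mu(x_n,y_n)$, where $\mu(x,y)=0$ if $\Phi(x)=0$.

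The quantity $\Delta\mu$ in [1] is the average of the same numbers. All our results concern their minimum.

**Definition 2.** The capacity $\mathrm{Cap}_l(d,\mu)$ is the largest $N$ for which there are $N$ points in $\mathbb R^d$ such that each of their $2^N$ binary labelings is fitted with $\mu_{\min}\ge\mu$ by some $l$-layer network with two outputs.

**Theorem 1.** *Let $\mu\in(0,1)$ and $l\ge1$. Put $t=2^{l-1}$ and $D=\binom{d+t-1}{t}$. Then*

$$
\mathrm{Cap}_l(d,\mu)\le\alpha(\mu)D\quad\text{for every }d,\qquad 
\lim_{d\to\infty}\frac{\mathrm{Cap}_l(d,\mu)}{D}=\alpha(\mu).
$$

*For every $\varepsilon>0$ there is $r=r(\mu,\varepsilon)$ such that networks of rank at most $r$ already have capacity at least $(1-\varepsilon)\alpha(\mu)D$ for all large $d$.*

*Table 2: The capacity factor. For small $\mu$, $\alpha(\mu)\sim8/\mu^2$.*

| $\mu$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
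| $\alpha(\mu)$ | 795 | 123 | 27.0 | 9.10 | 4.60 | 2 |

Without a margin requirement, $\Phi_1-\Phi_2$ can be any homogeneous polynomial of degree $2t$, so the capacity has order $d^{2t}$. Any fixed margin reduces the order to $d^t$.

The sum-of-squares form is essential. With the indefinite matrices of the original DIQNN, the choice $A_2=-A_1$ gives margin $\sqrt2$ on every quadratically separable dataset.

### 3.2 Generalization

Consider all distributions on $\mathbb R^d\times\{1,2\}$ on which some $l$-layer network has margin at least $\mu$ almost surely. Let $\mathcal E_m$ be the smallest worst-case expected test error of a learning rule that receives $m$ independent samples.

**Corollary 1.** *For $\mu\in(0,1)$ and $m\ge\mathrm{Cap}_l(d,\mu)$,*

$$
\frac{\mathrm{Cap}_l(d,\mu)-1}{2e(m+1)}\le\mathcal E_m\le\frac{\alpha(\mu)D}{m+1}.
$$

By Theorem 1, the two sides differ by a factor $2e+o(1)$ as $d\to\infty$. The upper bound contains no norm, width, rank or logarithm. It is achieved by the one-inclusion predictor [26, 27], which need not be a network.

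## 4 Analyzing the margin of Low-Rank DIQNN

In this section networks have one layer and $k\ge2$ outputs.

### 4.1 A spectral obstruction

**Definition 3.** For $0<\delta<1-1/k$, let

$$
\tau_k(\delta)=\left(\sqrt{\delta\Big(1-\frac1k\Big)}+\sqrt{\frac{1-\delta}{k}}\right)^2,\qquad
\rho_k=\frac{1-\tau_k(\delta)}{(k-1)\tau_k(\delta)},\qquad
M_k(\delta)=\frac{1-\rho_k}{\sqrt{1+(k-1)\rho_k^2}}.\tag{3}
$$

Since $\tau_k(\delta)=\sin^2(\arcsin k^{-1/2}+\arcsin\sqrt\delta)$, we have $1/k<\tau_k(\delta)<1$. For two classes,

$$
M_2(\delta)^2=\frac{8\delta(1-\delta)}{1+4\delta(1-\delta)}.
$$

Thus $M_2$ increases from $0$ to $1$ on $(0,1/2)$, and $M_2(1/\alpha(\mu))=\mu$.

**Lemma 1.** *Let $1/k<\tau<1$ and $\rho=(1-\tau)/((k-1)\tau)$. Suppose that a probability vector $w$ satisfies*

$$
\sum_{n:\,y_n=c}w_nx_nx_n^T\preceq\tau\sum_{n=1}^Nw_nx_nx_n^T\qquad\text{for all }c\in[k].\tag{4}
$$

*Then every single-layer network has $\mu_{\min}\le(1-\rho)/\sqrt{1+(k-1)\rho^2}$.*

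### 4.2 Gaussian inputs

A labeling is *balanced* if its class sizes differ by at most one. “With high probability” means with probability tending to one as $d\to\infty$.

**Theorem 2.** *Fix $k\ge2$ and $0<\delta<1-1/k$. Let $x_1,\dots,x_N\in\mathbb R^d$ be independent standard Gaussian vectors, with $d/N\to\delta$. There is $K=K(k,\delta)$ such that, for each fixed $r\ge1$ and $\varepsilon>0$, the following hold with high probability.*

*(a) Every balanced labeling is fitted by a single-layer network of rank $r$ with*

$$
\mu_{\min}\ge M_k(\delta)-K/\sqrt r.
$$

*If $k=2$, this holds for every labeling.*

*(b) For a balanced labeling chosen independently of the inputs, every single-layer network of any rank has $\mu_{\min}\le M_k(\delta)+\varepsilon$.*

On these data, the best margin saturates at a rank that does not grow with the dimension. This is a counterpart, for the margin, of the saturation of accuracy reported in [1].

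### 4.3 General set up

The next theorem shows that every input set has a labeling at least as hard as the Gaussian limit.

**Theorem 3.** *Let $k\ge2$, and let $x_1,\dots,x_N\in\mathbb R^d$ be arbitrary, with $\delta=d/N<1-1/k$. There are labels $y\in[k]^N$ and a probability vector $w$ satisfying (4) with $\tau=\tau_k(\delta)$. For these labels, every single-layer network has $\mu_{\min}\le M_k(\delta)$.*

For $k=2$ and $a=N/d>2$, the theorem gives signs $\epsilon_n$ and weights $w_n$ such that

$$
\pm\sum_n\epsilon_nw_nx_nx_n^T\preceq\frac{2\sqrt{a-1}}{a}\sum_nw_nx_nx_n^T.
$$

This is the Ramanujan bound on both sides of the spectrum, with no error term. The constant in Theorem 3 is optimal in the following ranges.

**Theorem 4.** *Suppose that $k=2$ and $0<\delta<1/2$, or that $k\ge3$ and $0<\delta\le(1-2/k)^2$. Fix $0<\tau<\tau_k(\delta)$. For the inputs of Theorem 2, with high probability no labeling and probability vector satisfy (4).*

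## 5 Conclusion

We have determined the asymptotic two-class capacity of Low-Rank DIQNN at every margin in $(0,1)$ and every fixed depth. The normalized margin alone controls this capacity, and bounded rank loses an arbitrarily small fraction of it. The results describe what the networks can represent and what can be learned under a margin assumption. They do not describe what gradient descent finds. Two questions left open here are the exact capacity for the average margin, and the exact capacity over all labelings for three or more classes.

---

# Supplementary Materials

## A Proof of the spectral obstruction

**Proof of Lemma 1.** Take the trace of (4) against $A_c\succeq0$ and sum over $c$. This gives

$$
\sum_nw_n\Phi_{y_n}(x_n)\le\tau\sum_nw_n\|\Phi(x_n)\|_1.
$$

Hence some $n$ has $\Phi_{y_n}(x_n)\le\tau\|\Phi(x_n)\|_1$. If its margin is nonpositive, we are done. Otherwise rescale so that $\Phi_{y_n}(x_n)=1$. The other $k-1$ outputs then have mean at least $\rho$. The numerator of the margin is at most $1-\rho$, and its denominator is at least $\sqrt{1+(k-1)\rho^2}$. ∎

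## B Proof of the theorems on Gaussian inputs

**Idea:** We design one neuron that responds with $1$ on a subset of the data and as weakly as possible elsewhere. Gaussian isoperimetry extends the construction to all subsets. A random projection lowers the rank, as in [23]. Kashin's theorem then converts mean-square accuracy into accuracy at every sample, in the spirit of [22].

Rescale so that the $N\times d$ matrix $X$ with rows $x_n^T$ has independent $\mathcal N(0,1/d)$ entries. Write $S_P=\sum_{n\in P}x_nx_n^T$ and $S=S_{[N]}$. For $p\in[0,1]$, put $\psi=\arcsin\sqrt p$, $\phi=\arcsin\sqrt\delta$, and

$$
\lambda(p)=\sin^2\min\{\psi+\phi,\pi/2\},\qquad
s(p)=\begin{cases}\tan^2\psi/\tan^2(\psi+\phi),&\psi+\phi<\pi/2,\\0,&\text{otherwise.}\end{cases}
$$

The function $s$ is continuous with values in $[0,1)$. For $p<1$ it equals $p(1-\lambda(p))/((1-p)\lambda(p))$. In particular, $\lambda(1/k)=\tau_k(\delta)$ and $s(1/k)=\rho_k$.

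We use four known facts.

- **(G1)** The extreme singular values of $X$ converge in probability to $\delta^{-1/2}\pm1$ [24].
- **(G2)** A function of $X$ that is $L$-Lipschitz in Frobenius norm deviates from its mean by more than $a$ with probability at most $2e^{-da^2/(2L^2)}$. If a closed set has probability at least $1/2$, then $X$ lies farther than $a$ from it with probability at most $e^{-da^2/2}$ [25]. In particular, $\max_n|\|x_n\|-1|\to0$ in probability.
- **(G3)** Let $P$ be deterministic with $|P|/N\to p\in(0,1)$, and let $J=S^{-1/2}S_PS^{-1/2}$. The empirical spectral distribution of $J$ converges in probability to a law whose support has maximum $\lambda(p)$. The largest eigenvalue of $J$ also converges in probability to $\lambda(p)$ [19, 20].
- **(G4)** There is $c_0=c_0(\delta)>0$ such that, with high probability, $\|v\|_1\ge c_0\sqrt N\|v\|_2$ for all $v$ in the uniformly random subspace $\ker X^T$ [21].

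For $P\subseteq[N]$, set $z_n^P=1$ on $P$ and $z_n^P=\sqrt{s(|P|/N)}$ off $P$. For $A\succeq0$, define

$$
\mathrm{err}(X,A,P)=\Big(\frac1N\sum_n\big(\|A^{1/2}x_n\|-z_n^P\big)^2\Big)^{1/2}.
$$

**Lemma 2.** *Let $\eta>0$, and let $P=P_d$ be deterministic with $|P|/N\to p\in[0,1]$. There is a constant $L\ge1$ such that, with high probability, some $0\preceq A\preceq LI$ has $\mathrm{err}(X,A,P)\le\eta$.*

**Proof.** Take $A=0$ if $p=0$, and $A=I$ if $p=1$. Otherwise fix $\sigma$ with $s(p)<\sigma<\min\{1,s(p)+\eta^2/2\}$. Let $H_+$ be the positive part of

$$
H=\frac{\sigma}{p}S_P-\frac{1}{1-p}S_{P^c}.
$$

We have $S^{-1/2}HS^{-1/2}=\frac\sigma pJ-\frac1{1-p}(I-J)$. This affine function of $J$ takes the positive value $\lambda(p)(\sigma-s(p))/p$ at $\lambda(p)$. By (G3) and (G1), a fixed positive fraction of the eigenvalues of $H$ exceed a fixed positive number. Hence, for some constant $c_1>0$ and with high probability,

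$$
\frac\sigma p\sum_{n\in P}x_n^TH_+x_n-\frac1{1-p}\sum_{n\notin P}x_n^TH_+x_n=\operatorname{tr}(H_+^2)\ge c_1N.\tag{5}
$$

The map $H\mapsto H_+$ is a projection onto a convex cone, so it is 1-Lipschitz in Frobenius norm. Therefore $X\mapsto x_n^TH_+x_n$ is bounded and Lipschitz, uniformly in $d$ and $n$, on the convex set $\{\|X\|_{\rm op}\le\delta^{-1/2}+2\}$. Extend it to all $X$ by first projecting onto this set. This projection commutes with row permutations, so the mean of the extension has one value $m_1\ge0$ for $n\in P$ and one value $m_2\ge0$ for $n\notin P$.

By (G1), (G2) and a union bound, all the numbers $x_n^TH_+x_n$ are within $o(1)$ of these values with high probability. Then (5) gives $\sigma m_1-m_2\ge c_1/2$ for large $d$. In particular, $m_1\ge c_1/2$ and $m_2/m_1<\sigma$.

Choose $\beta\in[0,1]$ with $(1-\beta)m_2/m_1+\beta=\sigma$, and put

$$
A=(1-\beta)H_+/m_1+\beta I.
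$$

With high probability, its norm is bounded by a constant, and $x_n^TAx_n$ equals $1+o(1)$ on $P$ and $\sigma+o(1)$ off $P$, uniformly in $n$. The inequality $(\sqrt a-\sqrt b)^2\le|a-b|$ finishes the proof. ∎

**Lemma 3.** *For each fixed $r\ge1$, with high probability every $P\subseteq[N]$ admits $C_P\in\mathbb R^{d\times r}$ such that*

$$
\max_n\big|\,\|C_P^Tx_n\|-z_n^P\big|\le\frac{4}{c_0\sqrt r}.
$$

**Proof.** *All subsets.* Put $\eta=1/(2\sqrt r)$. We claim that for large $d$,

$$
\max_P\ \Pr\Big(\inf_{A\succeq0}\mathrm{err}(X,A,P)\ge2\eta\Big)\le4^{-N}.\tag{6}
$$

Otherwise take a subsequence of violating sets along which $|P|/N$ converges, and let $L$ be as in Lemma 2. The matrices $X'$ satisfying the conclusion of that lemma form a closed set, of probability at least $1/2$ for large $d$. For $0\preceq A\preceq LI$,

$$
|\mathrm{err}(X,A,P)-\mathrm{err}(X',A,P)|\le\sqrt{L/N}\,\|X-X'\|_F.
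$$

By (G2), the probability in (6) is at most $\exp(-dN\eta^2/(8L))$. This is eventually below $4^{-N}$, a contradiction. A union bound now shows that, with high probability, every $P$ has some $A\succeq0$ with error at most $1/\sqrt r$. Fix an $X$ satisfying this and (G4), and fix $P$ and $A$.

*Low rank.* Put $C_0=A^{1/2}Z/\sqrt r$, where $Z\in\mathbb R^{d\times r}$ is standard Gaussian. Then $\|C_0^Tx_n\|^2$ is distributed as $(x_n^TAx_n)\chi_r^2/r$. We have

$$
\mathbb E\big(\sqrt{\chi_r^2/r}-1\big)^2\le\mathbb E(\chi_r^2/r-1)^2=2/r,\qquad \frac1N\sum_nx_n^TAx_n\le4.
$$

For some $Z$, the root-mean-square distance between $(\|C_0^Tx_n\|)_n$ and $z^P$ is therefore at most $(1+2\sqrt2)/\sqrt r\le4/\sqrt r$. Move each row of $XC_0$ to a nearest vector of length $z_n^P$. The result is $XC_0+E$, where $\|E\|_F\le4\sqrt{N/r}$.

*Every sample.* Write $V_n$ for the rows of $V\in\mathbb R^{N\times r}$. By duality of norms,

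$$
\min_{B\in\mathbb R^{d\times r}}\max_n\|(E-XB)_n\|
=\max\Big\{\langle V,E\rangle:\ X^TV=0,\ \sum_n\|V_n\|\le1\Big\}.\tag{7}
$$

For such a $V$, apply (G4) to $V\xi$, with $\xi$ standard Gaussian in $\mathbb R^r$:

$$
\sqrt{2/\pi}\sum_n\|V_n\|=\mathbb E\|V\xi\|_1\ge c_0\sqrt N\,\mathbb E\|V\xi\|_2\ge c_0\sqrt N\sqrt{2/\pi}\,\|V\|_F.
$$

The last step follows from the singular value decomposition and concavity of the square root. Hence (7) is at most $\|E\|_F/(c_0\sqrt N)\le4/(c_0\sqrt r)$. Take $C_P=C_0+B$ for a minimizing $B$. ∎

We also need the inequality

$$
s(p)s(1-p)\le\rho_2^2\qquad(0\le p\le1,\ \delta<1/2).\tag{8}
$$

If both factors are positive, then $\phi<\psi<\pi/2-\phi$, and their product is

$$
\frac{\tan^2(\psi-\phi)}{\tan^2(\psi+\phi)}=\Big(\frac{\sin2\psi-\sin2\phi}{\sin2\psi+\sin2\phi}\Big)^2.
$$

This is largest at $\psi=\pi/4$, which proves (8).

**Proof of Theorem 2.** The margins of two nonnegative output vectors $\Phi$ and $\Phi'\ne0$ differ by at most $2\sqrt2\,\|\Phi-\Phi'\|/\|\Phi'\|$. Let $P_c$ be the set of samples in class $c$.

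For a balanced labeling, take $\Phi_c(x)=\|C_{P_c}^Tx\|^2$. By Lemma 3, each sample has correct output $1$ and all other outputs $\rho_k$, up to $O(r^{-1/2})+o(1)$. This proves (a) for balanced labelings.

For $k=2$ and any labeling, put $s_c=s(|P_c|/N)$, and assume $s_1\ge s_2$ by symmetry. Multiply the second neuron by $b=\max\{1,s_1/\rho_2\}\le1/\rho_2$. Up to $O(r^{-1/2})$, the outputs are $(1,bs_2)$ on class 1 and $(s_1,b)$ on class 2. We have $s_1/b\le\rho_2$, and (8) gives $bs_2\le\rho_2$. Both vectors therefore have norm at least one and margin at least $M_2(\delta)$. This completes (a).

For (b), condition on the labels and fix $\tau\in(\tau_k(\delta),1)$. By (G3), uniform weights satisfy (4) with high probability. Apply Lemma 1 with $\tau$ close to $\tau_k(\delta)$. ∎

**Proof of Theorem 4.** Work on the event of Lemma 3 for a large fixed $r$, and suppose that (4) holds. Put $W_c=\sum_{n\in P_c}w_n$ and $s_c=s(|P_c|/N)$. Taking the trace against $C_{P_c}C_{P_c}^T$ gives

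$$
W_c\le\tau\big(W_c+s_c(1-W_c)\big)+O(r^{-1/2}).
$$

Let $\kappa=\tau/(1-\tau)$ and $f(a)=a/(1+a)$. Solving for $W_c$ and summing yields

$$
1\le\sum_cf(\kappa s_c)+O(r^{-1/2}).\tag{9}
$$

Since $\tau<\tau_k(\delta)$, we have $\kappa\rho_k<1/(k-1)$. It suffices to bound the sum in (9) by a constant below one, independent of $r$ and of the labeling.

For $k=2$, use $f(a)+f(b)=1-\frac{1-ab}{(1+a)(1+b)}$. By (8), the sum is at most $1-(1-\kappa^2\rho_2^2)/(1+\kappa)^2<1$.

For $k\ge3$, differentiation on $\psi+\phi<\pi/2$ gives

$$
s'(p)=\frac{8\sin\phi\,\cos(2\psi+\phi)}{(\sin(2\psi+\phi)+\sin\phi)^3}\cdot\frac{\cos(\psi+\phi)}{\cos\psi}.
$$

Both factors are nonnegative and decreasing while $2\psi+\phi\le\pi/2$. Thus $s$ is increasing and concave on that interval, and it is nonincreasing afterwards. The assumption $\sqrt\delta\le1-2/k$ places $p=1/k$ in the interval, so the tangent there lies above $s$ on $[0,1]$. Hence $k^{-1}\sum_cs_c\le\rho_k$. By Jensen's inequality, the sum in (9) is at most $kf(\kappa\rho_k)<1$. ∎

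## C Proof of the theorem under general set up

**Idea:** We first allow a separate coefficient $u_n$ for each sample on the right side of (4), and bound only the average of these coefficients. A fixed point in the weights then turns the average bound into a uniform one.

The polynomial and the selection of labels come from [12]. Its bounded degree in each variable was also used in [13, 14]. In place of their barrier iteration, we use Euler's identity and one maximization, in the spirit of Gurvits's capacity method [17].

A real polynomial is *real stable* if it has no zero whose coordinates all have positive imaginary part. We use the following known facts.

- **(S1)** Real stability is preserved by $1-p\,\partial_n$ for $p>0$. Fixing a variable at a real value gives a real stable polynomial or zero. In one variable, real stable means real-rooted [12, Section 3].
- **(S2)** Let $\xi_j$ be finitely many independent random vectors with finite support. With positive probability, the largest eigenvalue of $\sum_j\xi_j\xi_j^T$ is at most the largest root of its expected characteristic polynomial [12, Section 4].
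- **(S3)** Let $Q(z,a)$ be homogeneous, monic in $z$, and real-rooted in $z$ for every real vector $a$. Then its largest root is a convex, positively homogeneous function of $a$ [18].

Put $p=1/k$ and $\tau=\tau_k(\delta)$. For any vectors $v=(v_1,\dots,v_N)$ in $\mathbb R^d$ and independent uniform labels $y_n\in[k]$, define

$$
F_v(z,u)=\mathbb E_y\prod_{c=1}^k\det\Big(zI+\sum_n(u_n-\mathbf 1_{y_n=c})v_nv_n^T\Big).
$$

The polynomial $\prod_c\det(zI+\sum_nT_{nc}v_nv_n^T)$ is affine in each $T_{nc}$. Subtracting one from $T_{nc}$ therefore acts as $1-\partial/\partial T_{nc}$. Averaging over the labels and setting $T_{nc}=u_n$ gives

$$
F_v=\prod_{n=1}^N(1-p\,\partial_n)\,g,\qquad g(z,u)=\det\Big(zI+\sum_nu_nv_nv_n^T\Big)^k,\tag{10}
$$

where $\partial_n=\partial/\partial u_n$. The polynomial $g$ is real stable, since a matrix with positive definite imaginary part is invertible. By (S1), $F_v(\cdot,u)$ is real-rooted for real $u$. It is monic of degree $kd$, so its largest root $R_v(u)$ is continuous in $(v,u)$.

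**Lemma 4.** *The function $R_v$ is convex, and it is nonincreasing in each coordinate. If $R_v(u)\le0$, then some labeling satisfies*

$$
\sum_{n:\,y_n=c}v_nv_n^T\preceq\sum_nu_nv_nv_n^T\qquad\text{for all }c.
$$

**Proof.** Replace $\mathbf 1_{y_n=c}$ by $\omega\mathbf 1_{y_n=c}$ in the definition of $F_v$. The resulting homogeneous polynomial equals $\omega^{kd}F_v(z/\omega,u/\omega)$ for $\omega\ne0$, and equals $g$ for $\omega=0$. By (S3), its largest root $\widetilde R(u,\omega)$ is convex and subadditive. Thus $R_v=\widetilde R(\cdot,1)$ is convex. For $a\ge0$,

$$
R_v(u+ae_n)\le R_v(u)+\widetilde R(ae_n,0)\le R_v(u),
$$

because $\det(zI+av_nv_n^T)$ has no positive root.

Put $U=\sum_nu_nv_nv_n^T$ and choose $L$ with $LI\succeq U$. Apply (S2) to the vectors $e_{y_n}\otimes v_n$, together with deterministic vectors whose outer products sum to $I_k\otimes(LI-U)$. The expected characteristic polynomial is $F_v(z-L,u)$, whose roots are at most $L$. For some labeling, every diagonal block $LI-U+\sum_{y_n=c}v_nv_n^T$ is therefore at most $LI$. ∎

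**Lemma 5.** *For every $v$ there is $u\ge0$ with $\sum_nu_n\le N\tau$ and $R_v(u)\le0$.*

**Proof.** We omit the subscript $v$. Set

$$
a=\sqrt{\delta(1-p)},\qquad b=\sqrt{p(1-\delta)},\qquad q=\frac{a}{(1-p)(a+b)}.
$$

Then $\tau=(a+b)^2$, and $\delta<1-p$ gives $0<q<1$. The function

$$
\Gamma(x)=\frac{x-(1-p)x^2}{1-x}=x+\frac{px^2}{1-x}
$$

is strictly increasing on $[0,1)$.

*Choice of $u$.* Fix $z>0$ and maximize

$$
F(z,u)\exp\Big(-k\Gamma(q)\sum_nu_n\Big)
$$

over the closed set $\{u\ge0:R(u)\le z\}$. At $u=(1,\dots,1)$, every determinant defining $F(z',u)$ is positive for every $z'>0$. This point is therefore feasible and has positive objective. The objective tends to zero at infinity, so a maximizer $u$ exists. It has $F(z,u)>0$, and hence $R(u)<z$. Only the constraints $u_n\ge0$ can be active, which gives

$$
p\,\frac{\partial_nF}{F}\le\Gamma(q),\qquad\text{with equality if }u_n>0.\tag{11}
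$$

All values below are taken at this point $(z,u)$.

*One coordinate.* Let $h_n=\prod_{j\ne n}(1-p\,\partial_j)g$, so that $F=h_n-p\,\partial_nh_n$. As a function of the $n$th coordinate alone, $F$ is real-rooted by (S1) and positive on $[u_n,\infty)$ by Lemma 4. All its derivatives at $u_n$ are thus nonnegative. The finite expansion $h_n=\sum_{j\ge0}p^j\partial_n^jF$ shows that $h_n>0$ and $\partial_nh_n\ge0$.

Put $q_n=p\,\partial_nh_n/h_n$. Since $F=(1-q_n)h_n$, we have $0\le q_n<1$. In its $n$th coordinate, $h_n$ is real-rooted of degree at most $k$. If its roots are $\zeta_i$, then Cauchy–Schwarz gives

$$
\frac{\partial_n^2h_n}{h_n}=\Big(\sum_i\frac1{u_n-\zeta_i}\Big)^2-\sum_i\frac1{(u_n-\zeta_i)^2}\le(1-p)\Big(\frac{\partial_nh_n}{h_n}\Big)^2.
$$

Consequently,

$$
p\,\frac{\partial_nF}{F}=\frac{q_n-p^2\partial_n^2h_n/h_n}{1-q_n}\ge\Gamma(q_n).
$$

Comparing with (11), we obtain $q_n\le q$ for every $n$.

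*Summing the coordinates.* Expand (10) as $F=\sum_{T\subseteq[N]}(-p)^{|T|}\partial^Tg$, where $\partial^T=\prod_{n\in T}\partial_n$. The term indexed by $T$ is zero or homogeneous of degree $kd-|T|$. The terms with $n\in T$ sum to $-p\,\partial_nh_n$. Euler's identity therefore reads

$$
z\,\partial_zF+\sum_nu_n\partial_nF=kdF+p\sum_n\partial_nh_n.
$$

Here $z\,\partial_zF>0$, because $z$ is positive and exceeds every root. Divide by $F$ and use (11) and $q_n\le q$:

$$
k\Gamma(q)\sum_nu_n\le kd+\sum_n\frac{q_n}{1-q_n}\le kd+\frac{Nq}{1-q}.
$$

It follows that

$$
\frac1N\sum_nu_n\le\frac{\delta(1-q)+pq}{q(1-(1-p)q)}=\frac\delta q+\frac{p(1-\delta)}{1-(1-p)q}=a(a+b)+b(a+b)=\tau.
$$

The maximizers thus stay in a compact set as $z\downarrow0$. Any limit point satisfies both conclusions. ∎

**Proof of Theorem 3.** Let $\mathcal W$ be the probability simplex in $\mathbb R^N$, and let $\mathcal U=\{u\ge0:\sum_nu_n\le N\tau\}$. For $w\in\mathcal W$, put $v(w)=(\sqrt{w_n}\,x_n)_n$. On the compact convex set $\mathcal U\times\mathcal W$, consider the set-valued map

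$$
(u,w)\longmapsto\{u'\in\mathcal U:R_{v(w)}(u')\le0\}\times\operatorname*{arg\,min}_{w'\in\mathcal W}\langle u,w'\rangle.
$$

Its values are nonempty by Lemma 5 and convex by Lemma 4. Its graph is closed by continuity. Kakutani's theorem [28] gives a fixed point $(u,w)$.

Whenever $w_n>0$, we have $u_n=\min_ju_j\le\tau$. Lemma 4 now supplies a labeling with

$$
\sum_{n:\,y_n=c}w_nx_nx_n^T\preceq\sum_nu_nw_nx_nx_n^T\preceq\tau\sum_nw_nx_nx_n^T\qquad\text{for all }c.
$$

This is (4), and Lemma 1 gives the margin bound. ∎

## D Proof of the capacity formula

**Proof of Theorem 1.** *Upper bound.* The inputs to the last layer are homogeneous polynomials of degree $t$ in $x$. Hence $\Phi_c(x)=\nu(x)^TA_c\nu(x)$ with $A_c\succeq0$, where $\nu(x)\in\mathbb R^D$ lists the monomials of degree $t$. If $N>\alpha(\mu)D$, then $D/N<1/2$. Theorem 3, applied to the vectors $\nu(x_n)$, gives a labeling on which every network has $\mu_{\min}\le M_2(D/N)<\mu$.

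*Lower bound for one layer.* Fix $\alpha'\in(2,\alpha(\mu))$ and choose $r$ with $M_2(1/\alpha')-K/\sqrt r>\mu$. By Theorem 2(a), there is $d_0$ with the following property. In every dimension $d'\ge d_0$, some set of $\lfloor\alpha'd'\rfloor$ points has all its labelings fitted at rank $r$ with $\mu_{\min}>\mu$.

*Lower bound for $l\ge2$.* By polarization, the squares of homogeneous polynomials of degree $j$ span the homogeneous polynomials of degree $2j$. By induction, $l-1$ sufficiently wide layers of rank one can output a spanning set in degree $t$. The last layer can then act as any single-layer network on the features

$$
\nu_0(x)=\Big(\prod_{i\in T}x_i\Big)_{T\subseteq[d],\ |T|=t}.
$$

For each $I\subseteq[d]$ of size $t-1$, let $d_I=d-\max I$, so that $\sum_Id_I=\binom dt$. When $d_I\ge d_0$, place a set $\mathcal X_I$ from the one-layer construction in the coordinates $j>\max I$. Use the inputs

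$$
\mathbf 1_I+\eta\xi,\qquad \xi\in\mathcal X_I.
$$

As $\eta\downarrow0$, the vector $\eta^{-1}\nu_0(\mathbf 1_I+\eta\xi)$ converges. Its limit has entry $\xi_j$ at $I\cup\{j\}$ for $j>\max I$, and zero elsewhere. Different sets $I$ use disjoint feature coordinates.

Given a labeling, fit each $\mathcal X_I$ separately and stack the resulting $d_I\times r$ weight matrices. This fits all the limiting features at rank $r$ with $\mu_{\min}>\mu$. The margin is scale-invariant and continuous at nonzero outputs, and there are finitely many labelings. One sufficiently small $\eta>0$ therefore works for all of them.

The number of inputs is at least $\alpha'\binom dt-O(d^{t-1})=(\alpha'-o(1))D$. Taking $\alpha'$ close to $\alpha(\mu)$ proves both the limit and the statement about rank. ∎

**Proof of Corollary 1.** Write $V=\mathrm{Cap}_l(d,\mu)$. On any $m+1$ inputs, the labelings that can be fitted with $\mu_{\min}\ge\mu$ form a family of VC dimension at most $V$. The one-inclusion theorem [26], used for partial concepts as in [27], gives a permutation-invariant rule that predicts each label from the others. It makes at most $V$ such errors on every member of the family. By exchangeability, its expected test error is at most $V/(m+1)\le\alpha(\mu)D/(m+1)$.

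For the lower bound, take $V$ points attaining the capacity and label them uniformly at random. Give mass $1/(m+1)$ to each of $V-1$ points, and the remaining mass to the last. Any rule errs with probability $1/2$ on an unseen point. Its error, averaged over the labelings, is therefore at least

$$
\frac{V-1}{2(m+1)}\Big(1-\frac1{m+1}\Big)^m\ge\frac{V-1}{2e(m+1)}.\qquad∎
$$
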